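# Sampling Bases and Smoothness Limits for Refinement via an Expanding Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Zhang characterized the translation invariant kernels of continuous type that are refined by a real matrix $D$ with $\det D>1$. We ask when the integer translates of such a kernel can form a basis or a frame of its reproducing kernel Hilbert space. For Lebesgue almost every $D$, we construct a refinable kernel whose translates are an orthonormal basis and generate a multiresolution analysis. In contrast, among the matrices with an eigenvalue of modulus less than one, a dense $G_\delta$ set admits no frame. For matrices with such an eigenvalue, a frame forces the order of smoothness of the kernel below $\log\det D/\log r$, where $r$ is the spectral radius of $D^{-1}$. This bound is sharp for frames for almost every such $D$, and for orthonormal bases for every such integer $D$.

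**Keywords:** refinement kernels, translation invariant kernels, expanding matrices, sampling, scaling sets, multiresolution analysis

## 1. Introduction

Xu and Zhang (2009) call $G$ a *refinement kernel* for $K$ if the reproducing kernel Hilbert space $\mathcal H_K$ is isometrically contained in $\mathcal H_G$. Their Section 5.6 treats refinement by a real $d\times d$ matrix $D$, which they call *expanding* as soon as $\det D>1$. The model example is the sinc kernel with $D=2I$. Its integer translates form an orthonormal basis, so that each refinement step comes with a sampling theorem on a finer grid. Bases of kernel translates also underlie the multiresolution analysis of Xu and Zhang (2007). We study how far this feature extends to general expanding matrices.

We begin with the necessary notions. Throughout, $q:=\det D>1$, and a kernel is a function
$$K(x,y)=\int_{\mathbb R^d}e^{2\pi i(x-y,\xi)}\,d\mu(\xi),\qquad x,y\in\mathbb R^d,$$
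where $\mu$ is a nonzero finite positive Borel measure. It is of *continuous type* if $\mu$ has a density. It has *smoothness* $s>0$ if $\int|\xi|^s\,d\mu<\infty$. For an even integer $s$, this means exactly that $K\in C^s$.

We call $K$ *$D$-refinable* if $\lambda K(D\cdot,D\cdot)$ is a refinement kernel for $K$ for some $\lambda>0$. The spaces of the kernels $K_j:=\lambda^jK(D^j\cdot,D^j\cdot)$ then increase with $j$. We call $K$ a *sampling kernel* if $\{K(\cdot,n):n\in\mathbb Z^d\}$ is a frame for $\mathcal H_K$, and a *cardinal kernel* if this family is an orthonormal basis. A refinable sampling kernel is *complete* if $\bigcup_j\mathcal H_{K_j}$ is dense in $L^2(\mathbb R^d)$. A complete refinable cardinal kernel gives a multiresolution analysis with orthonormal scaling function $K(\cdot,0)$.

Set $B:=D^T$ and $T:=B^{-1}$, and let $r$ be the spectral radius of $T$. The matrix $D$ is *expansive* if $r<1$. For $d\ge2$ this is much stronger than being expanding. Our results involve the quantities
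$$m(M):=\min_{z\in\mathbb Z^d\setminus\{0\}}|Mz|,\qquad s(D):=\begin{cases}\log q/\log r,&r>1,\\ \infty,&r\le1.\end{cases}$$
We prove the following.

- A refinable sampling kernel can exist only if $\inf_{j\ge0}m(B^j)>0$, and it can have smoothness $s$ only if $s<s(D)$ (Theorems 2 and 4).
- If $\sum_{j\ge0}1/m(B^j)<\infty$, there is a complete refinable sampling kernel having every smoothness $s<s(D)$ (Theorem 6).
- Every integer $D$ admits a refinable cardinal kernel having every smoothness $s<s(D)$. We determine exactly when it can be complete (Theorem 7).
- Almost every real $D$ admits a complete refinable cardinal kernel. A dense $G_\delta$ subset of the matrices with $r>1$ admits no refinable sampling kernel (Theorems 8 and 9).

These results do not decide every real matrix. In particular, Theorem 8 has an arithmetic hypothesis, and we claim only continuity for the kernels that it produces.

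The closest earlier work is in wavelet theory, where the spectrum of a complete refinable cardinal kernel is called a *scaling set*. Scaling sets were constructed for expansive integer matrices (Gu and Han, 2000; Bownik et al., 2001), and rational dilations were studied by Bownik and Hoover (2009).

More is known about *wavelet sets*, which tile both by translations and by dilations. They exist for all expansive real matrices (Dai et al., 1997). After work of Wang (2002), Speegle (2003), Ionascu and Wang (2006) and Bownik and Lemvig (2017), their existence was characterized by Bownik and Speegle (2021). See van Velthoven and Voigtlaender (2026) for further wavelet bases with nonexpansive dilations. The role of Diophantine conditions and lattice point counts comes from this literature.

A scaling set must contain the entire forward orbit under $T$ of each of its points, and the theorems on wavelet sets do not provide this. Indeed, Section 6 gives matrices that have a wavelet set but no scaling set. To our knowledge, the existence of scaling sets for almost every real matrix is new even within the expansive class when $d\ge2$.

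Section 2 translates the problem into one about sets, and Section 3 proves the obstructions. Sampling kernels are constructed in Section 4 and cardinal kernels in Section 5. Section 6 treats typical matrices and examples.

## 2. Characterization of Refinable Sampling Kernels

In this section we describe the spectra of the kernels in question. We use Theorem 27 of Xu and Zhang (2009). It states that a kernel with spectral density $k$ is $D$-refinable with constant $\lambda$ if and only if
$$k(T\xi)=\frac q\lambda\,k(\xi)\quad\text{for almost every }\xi\text{ with }k(\xi)>0.\tag{1}$$

Write $|E|$ for the Lebesgue measure of $E$, and $U_R$ for the closed ball of radius $R$ about the origin. Up to null sets, we say that a measurable set $\Omega$ is

- *invariant* if $T\Omega\subseteq\Omega$;
- a *packing* if its integer translates are disjoint;
- *absorbing* if $\bigcup_{j\ge0}B^j\Omega=\mathbb R^d$.

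A packing has measure at most one, with equality exactly when its translates tile $\mathbb R^d$. The group generated by $T$ and the integer translations is countable. After deleting a null set, we may therefore assume that invariance and disjointness hold pointwise.

**Lemma 1** *Let $K$ be a $D$-refinable sampling kernel. Then $K$ is of continuous type, $\lambda=q$, and $\Omega:=\{k>0\}$ is an invariant packing of positive measure. Moreover, $K$ is complete if and only if $\Omega$ is absorbing.*

*Conversely, if $\Omega$ is an invariant packing of positive measure, then $k:=\chi_\Omega$ defines a $D$-refinable sampling kernel. This kernel is cardinal if and only if $|\Omega|=1$.*

**Proof** The map $h\mapsto\int h(\xi)e^{2\pi i(\cdot,\xi)}d\mu(\xi)$ is unitary from $L^2(\mu)$ onto $\mathcal H_K$, and it takes $e^{-2\pi i(n,\cdot)}$ to $K(\cdot,n)$. The upper frame bound thus gives $\int|P|^2d\mu\le C\int_{[0,1]^d}|P|^2$ for all trigonometric polynomials $P$. Hence the image of $\mu$ on the torus has bounded density, and so does $\mu$.

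If $\Omega$ were not a packing, there would be disjoint sets $E$ and $E+z$ of positive measure, with $z\in\mathbb Z^d$, on which $k$ is bounded away from zero. Then $(\chi_E-\chi_{E+z})/k$ would be orthogonal to the frame. So $\Omega$ is a packing, and Parseval's identity yields
$$\sum_{n\in\mathbb Z^d}\Big|\int h(\xi)e^{2\pi i(n,\xi)}d\mu(\xi)\Big|^2=\int|h|^2k^2\,d\xi.\tag{2}$$
The lower frame bound now shows that $k$ is bounded away from zero on $\Omega$. By (1), $\Omega$ is invariant. Iterating (1) and using both bounds on $k$ gives $\lambda=q$. The space $\mathcal H_{K_j}$ consists of the $L^2$ functions whose Fourier transforms vanish off $B^j\Omega$, which proves the assertion on completeness.

The converse follows from (1) and (2). The frame obtained is a Parseval frame whose elements have squared norm $|\Omega|$. It is an orthonormal basis exactly when $|\Omega|=1$. ■

Since $|B\Omega|>|\Omega|$, all these refinements are nontrivial.

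## 3. Obstructions

We give two restrictions, the first on the matrix and the second on the kernel.

### 3.1 Short Lattice Vectors

**Theorem 2** *If there is a $D$-refinable sampling kernel, then $\inf_{j\ge0}m(B^j)>0$. If there is a complete one, then $m(B^j)\to\infty$.*

**Proof** Take $\Omega$ from Lemma 1. For each nonzero $v\in B^j\mathbb Z^d$, we have
$$|B^j\Omega\cap(B^j\Omega+v)|=0.\tag{3}$$
As $\Omega\subseteq B^j\Omega$, also $|\Omega\cap(\Omega+v)|=0$. The last quantity is continuous in $v$ and positive at $v=0$. This proves the first assertion.

If $|v|\le R$, the left side of (3) is at least $|U_1|-2|U_{R+1}\setminus B^j\Omega|$. When $\Omega$ is absorbing, this is positive for all large $j$. Hence $m(B^j)>R$ for those $j$. ■

For most matrices, giving up translation invariance does not remove this obstruction. The density argument below is familiar from the study of irrational dilations (compare Chui and Shi, 2000; Bownik, 2003).

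**Proposition 3** *Suppose that $\mathbb Z^d\cap B\mathbb Z^d=\{0\}$. Let $V$ be the closed span of the integer translates of a nonzero $\phi\in L^2(\mathbb R^d)$. If $V\subseteq V_1:=\{f(D\cdot):f\in V\}$, then there is a $D$-refinable sampling kernel.*

**Proof** The space $V_1$ contains the translates of $\phi$ by $\mathbb Z^d+D^{-1}\mathbb Z^d$. This group is dense, because its annihilator is $\mathbb Z^d\cap B\mathbb Z^d$. By Wiener's theorem, $V_1$ contains every $L^2$ function whose Fourier transform vanishes off $S:=\{\hat\phi\ne0\}$. Thus $V$ contains every $L^2$ function whose Fourier transform vanishes off $TS$. In particular, $TS\subseteq S$.

Every $f\in V$ satisfies $\hat f(\xi)\hat\phi(\xi+z)=\hat f(\xi+z)\hat\phi(\xi)$ almost everywhere, for each $z\in\mathbb Z^d$. If $E$ and $E+z$ were disjoint subsets of $TS$ of finite positive measure, this would fail for $\hat f=\chi_E$. So $TS$ is an invariant packing, and Lemma 1 applies. ■

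### 3.2 Smoothness

**Theorem 4** *Let $K$ be of continuous type and $D$-refinable with constant $\lambda>1$. If $K$ has smoothness $s$, then $r^s<\lambda$. In particular, a $D$-refinable sampling kernel can have smoothness $s$ only if $s<s(D)$.*

**Proof** The integral $\int|M\xi|^sd\mu(\xi)$ is continuous in the matrix $M$. It is positive for $M\ne0$, since $\mu$ has a density. It is therefore at least $c\|M\|^s$ for some $c>0$. With $\Omega:=\{k>0\}$, equation (1) and a change of variables give
$$\int_{T^j\Omega}|\xi|^s\,d\mu=\lambda^{-j}\int|T^j\xi|^s\,d\mu\ge c\,(r^s/\lambda)^j.$$
In the same way, $\mu(T^j\Omega)=\lambda^{-j}\mu(\Omega)\to0$, so the left side tends to zero. Hence $r^s<\lambda$. For sampling kernels, $\lambda=q$ by Lemma 1. ■

## 4. Existence of Refinable Sampling Kernels

We now show that a mild strengthening of the condition in Theorem 2 is sufficient, and that Theorem 4 is then sharp.

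We first build an invariant absorbing set with the best possible moments. Put $F_{R,n}:=\bigcup_{j\ge n}T^jU_R$. For $0<s<s(D)$,
$$\int_{F_{R,n}}(1+|\xi|)^sd\xi\le|U_R|\sum_{j\ge n}q^{-j}(1+R\|T^j\|)^s,$$
and the series converges by the spectral radius formula. Choose positive numbers $s_R<s(D)$ increasing to $s(D)$. Set
$$F:=\bigcup_{R=d}^\infty F_{R,n_R},\tag{4}$$
where $n_d:=0$ and, for $R>d$, $n_R$ is so large that the integral above, with $s=s_R$, is at most $2^{-R}$. Then $F$ is invariant, contains $[0,1]^d$, and satisfies
$$\int_F(1+|\xi|)^sd\xi<\infty,\qquad 0<s<s(D).\tag{5}$$

Define the *depth* of a point by
$$\delta(\xi):=\sup\{n\in\mathbb Z:\xi\in T^nF\}.$$
Every forward orbit enters $F$, so $\delta>-\infty$ everywhere. Since $|T^nF|\to0$, the depth is finite almost everywhere. Moreover,
$$F=\{\delta\ge0\},\qquad\delta(T\xi)=\delta(\xi)+1.\tag{6}$$

To extract a packing from $F$, we need to estimate its overlaps.

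**Lemma 5** *Let $R,m_0>0$. There is a constant $C=C(d,R,m_0)$ such that, for every invertible matrix $M$ and every lattice $\Lambda$ whose shortest nonzero vector has length $m\ge m_0$,*
$$\sum_{v\in\Lambda\setminus\{0\}}|U_R\cap(MU_R+v)|\le C\,\frac{|\det M|}{m}.$$

**Proof** Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $M$, and put $t_l:=\max\{1,\sigma_l\}$. In suitable orthonormal coordinates, $MU_R\subseteq\prod_l[-R\sigma_l,R\sigma_l]$. Each term of the sum is at most $(2R)^d\prod_l\min\{1,\sigma_l\}$. It vanishes unless $v$ lies in the box $\prod_l[-2Rt_l,2Rt_l]$.

The open cubes of side $m/\sqrt d$ centered at the lattice points are disjoint. So the box contains at most
$$\prod_{l=1}^d\big(1+4\sqrt d\,Rt_l/m\big)$$
lattice points. If one of them is nonzero, then $m\le2\sqrt d\,Rt_1$, and the first factor is at most $6\sqrt d\,Rt_1/m$. Each other factor is at most $(1+4\sqrt d\,R/m_0)t_l$. The result follows because $t_l\min\{1,\sigma_l\}=\sigma_l$. ■

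**Theorem 6** *If $\sum_{j\ge0}1/m(B^j)<\infty$, there is a complete $D$-refinable sampling kernel having every smoothness $s<s(D)$.*

**Proof** Put $\Lambda_i:=B^i\mathbb Z^d\setminus\{0\}$. Lemma 5 gives, for each $R$,
$$\sum_{i,j\ge0}|U_R\cap(T^jU_R+\Lambda_i)|\le C\sum_{i,j\ge0}\frac{q^{-j}}{m(B^i)}<\infty.$$
For $R>d$, enlarge $n_R$ in (4) until the terms with $j\ge n_R$ sum to at most $2^{-R}$. Then $\sum_i|U\cap(F+\Lambda_i)|<\infty$ for every ball $U$. By the Borel–Cantelli lemma, almost every $x$ satisfies
$$(x+\Lambda_i)\cap F=\emptyset\quad\text{for all large }i.\tag{7}$$

Let $\Omega$ consist of those $\xi\in F$ of finite depth for which
$$\delta(\xi+v)<\delta(\xi)\quad\text{for all }v\in\bigcup_{i\ge0}\Lambda_i.$$
The conditions with $i=0$ make $\Omega$ a packing. It is invariant, since $\delta(T\xi+v)=\delta(\xi+Bv)+1$ and $B\Lambda_i=\Lambda_{i+1}$.

For almost every point, the two-sided orbit contains an $x$ of depth zero satisfying (7). For large $j$ and all $v\in\bigcup_i\Lambda_i$, equation (6) gives
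$$\delta(T^jx+v)=\delta(x+B^jv)+j<j=\delta(T^jx).$$
Thus $T^jx\in\Omega$, and $\Omega$ is absorbing. Lemma 1 and (5) finish the proof. ■

## 5. Existence of Refinable Cardinal Kernels

By Lemma 1, a cardinal kernel requires an invariant packing of measure exactly one. We treat integer matrices and real matrices by different methods.

### 5.1 Integer Matrices

For an integer matrix, the grids $D^{-j}\mathbb Z^d$ are nested, so each refinement step retains the old sample points.

**Theorem 7** *Every integer matrix $D$ with $\det D>1$ admits a $D$-refinable cardinal kernel having every smoothness $s<s(D)$. The kernel can be chosen complete if and only if the characteristic polynomial of $D$ has no nonconstant monic factor in $\mathbb Z[t]$ with constant term $\pm1$.*

**Proof** Take $F$ from (4), and let $u:\mathbb R^d\to[0,1)$ be a Borel injection. On the points of finite depth, define
$$p(\xi):=\delta(\xi)+u(B^{\delta(\xi)}\xi).$$
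This function is injective and satisfies $p(T\xi)=p(\xi)+1$. It is nonnegative exactly at the points of $F$.

Since $[0,1]^d\subseteq F$ and $|F|<\infty$, almost every coset of $\mathbb Z^d$ meets $F$ in a nonempty finite set. So $p$ has a unique maximizer on almost every coset. These maximizers form a measurable set $\Omega\subseteq F$ that tiles by $\mathbb Z^d$. For almost every $\xi\in\Omega$ and every nonzero $z\in\mathbb Z^d$,
$$p(T\xi+z)=p(\xi+Bz)+1<p(\xi)+1=p(T\xi).$$
Hence $\Omega$ is invariant. Lemma 1 and (5) prove the first assertion.

Let $\Gamma:=\bigcap_{j\ge0}B^j\mathbb Z^d$. If $\Gamma\ne\{0\}$, then $m(B^j)$ is bounded, and Theorem 2 excludes completeness. Suppose that $\Gamma=\{0\}$. For almost every $x\in F$, only finitely many nonzero $z\in\mathbb Z^d$ have $x+z\in F$. For large $j$ none of them lies in $B^j\mathbb Z^d$, and then $T^jx\in\Omega$. Thus $\Omega$ is absorbing.

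Finally, $B\Gamma=\Gamma$. If $\Gamma\neq\{0\}$, the characteristic polynomial of $B|_\Gamma$ is a factor of the stated kind. Conversely, if $f$ is such a factor, then $\mathbb Z^d\cap\ker f(B)$ is a nonzero group on which $B$ is invertible. It is therefore contained in $\Gamma$. ■

### 5.2 Real Matrices

The preceding proof depends on the inclusion $B\mathbb Z^d\subseteq\mathbb Z^d$. Without it, filling a hole in an invariant packing adds a whole forward orbit, which collides with other orbits modulo $\mathbb Z^d$. Removing a colliding point forces us to remove its predecessors too, and this opens new holes. We shall choose the new orbit so that its early collisions involve only points without predecessors. The later collisions have small total cost, because $T$ contracts volume.

**Theorem 8** *Suppose that*

*(a) $\sum_{j\ge0}1/m(B^j)<\infty$;*

*(b) $\inf_{j\ge0}m(D^j)>0$;*

*(c) $|D^N(z_0+Dz_1+\dots+D^nz_n)|\to\infty$ as $N\to\infty$, whenever $n\ge1$ and $z_0,\dots,z_n\in\mathbb Z^d$ are not all zero.*

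*Then there is a complete $D$-refinable cardinal kernel. If $q>4$, it suffices to assume (c) for sums of the form $z_0+D^nz_n$.*

**Proof** We proceed in four steps.

*Step 1: parameters.* Set $a_j:=1$ for $1\le j\le n_0$ and $a_j:=\lceil j/3\rceil$ for $j>n_0$, where $n_0$ is so large that
$$\sum_{j\ge1}q^{-j}\sum_{l=1}^{a_j-1}q^l\le\frac12.\tag{8}$$
If $q>4$, take $n_0:=0$. The left side of (8) is then at most $\frac43\sum_{j\ge4}q^{-(2j+1)/3}<\frac12$, and $\sum_jq^{-a_j}=3/(q-1)<1$. In all cases,
$$1\le a_j\le j,\qquad\sum_{j\ge1}q^{-a_j}<\infty,\qquad M:=1+2\sum_{j\ge1}a_jq^{2a_j-j}<\infty.$$

By (a) and Theorem 6, there is an absorbing invariant packing $\Omega_0$. Replacing it by its image under a high power of $T$, we may assume that
$$\theta_j:=(1+|\Omega_0|)q^{-a_j}<1,\qquad j\ge1.$$
If $q>4$, we may also assume that $\sum_j\theta_j<1$.

*Step 2: an almost maximal packing.* Define $w:=q^i$ on $T^i\Omega_0\setminus T^{i+1}\Omega_0$ for $i\ge0$, and $w:=1$ elsewhere. Put
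$$\Delta(\Omega,\Omega'):=\int|\chi_\Omega-\chi_{\Omega'}|\,w\,d\xi.$$
Let $\mathcal M$ be the set of invariant packings $\Omega$, modulo null sets, with $\Delta(\Omega,\Omega_0)<\infty$. Invariance and packing are preserved by almost everywhere convergence of indicators. Hence $(\mathcal M,\Delta)$ is a complete metric space.

Every $\Omega\in\mathcal M$ is absorbing. To see this, let $V$ be the set of points of $\Omega_0\setminus T\Omega_0$ whose forward orbits never enter $\Omega$. Then
$$\Delta(\Omega,\Omega_0)\ge\sum_{i\ge0}q^i|T^iV|=\sum_{i\ge0}|V|,$$
so $|V|=0$. The claim follows because the two-sided orbit of almost every point meets $\Omega_0\setminus T\Omega_0$.

The variational principle of Ekeland (1974) states that, for a bounded continuous real function $f$ on a complete metric space and $\varepsilon>0$, there is a point $x$ with $f(y)-f(x)\le\varepsilon\operatorname{dist}(x,y)$ for all $y$. We apply it to $f(\Omega)=|\Omega|$ and obtain $\Omega\in\mathcal M$ such that
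$$|\Omega'|-|\Omega|\le\frac{\Delta(\Omega,\Omega')}{4M},\qquad\Omega'\in\mathcal M.\tag{9}$$
By Lemma 1, it remains to prove that $|\Omega|=1$. Assume that $|\Omega|<1$.

*Step 3: choice of the new orbits.* For a $\mathbb Z^d$-periodic measurable set $P$, write $\nu(P):=|P\cap[0,1]^d|$. Put
$$P_0:=\Omega+\mathbb Z^d,\qquad P_j:=T^{a_j}(\Omega\cup\Omega_0)+\mathbb Z^d,\quad j\ge1.$$
Then $\nu(P_0)=|\Omega|<1$ and $\nu(P_j)\le\theta_j$. Choose a set $Z\subseteq\Omega\cap U_R$ of positive measure, for some $R$. Let $\zeta$ be uniformly distributed on $Z$, and set $\xi:=B^N\zeta$.

We first show that, with $C$ independent of $N$, $j$ and the periodic set $P$,
$$\Pr(T^j\xi\in P)\le C\nu(P),\qquad0\le j\le N.\tag{10}$$
The covering radius of a lattice, times the length of a shortest nonzero vector of its dual, is bounded in terms of $d$ (see Banaszczyk, 1993). The dual of $T^l\mathbb Z^d$ is $D^l\mathbb Z^d$. By (b), the lattices $T^l\mathbb Z^d$, $l\ge0$, therefore have covering radii at most some $\rho$. The set $T^lP$ fills a proportion $\nu(P)$ of each Voronoi cell of $T^l\mathbb Z^d$, and the cells meeting $U_R$ lie in $U_{R+2\rho}$. Taking $l=N-j$ gives (10) with $C=|U_{R+2\rho}|/|Z|$.

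Next fix $L$. If $z_0,\dots,z_L\in\mathbb Z^d$ are not all zero, then (c) and the Riemann–Lebesgue lemma give
$$\mathbb E\exp\Big(2\pi i\sum_{j=0}^L(z_j,T^j\xi)\Big)=\mathbb E\exp\Big(2\pi i\Big(D^{N-L}\sum_{j=0}^LD^{L-j}z_j,\ \zeta\Big)\Big)\to0$$
as $N\to\infty$. It follows that
$$\mathbb E\prod_{j=0}^Lf_j(T^j\xi)\to\prod_{j=0}^L\int_{[0,1]^d}f_j\tag{11}$$
for trigonometric polynomials $f_j$. The indicator of a periodic set is the $L^1$ limit on the torus of its Fejér means, which take values in $[0,1]$. By (10), the resulting approximation errors are uniform in $N$. So (11) holds for indicators too, and
$$\liminf_{N\to\infty}\Pr(T^j\xi\notin P_j\text{ for }0\le j\le L)\ge\beta,\tag{12}$$
where $\beta:=(1-|\Omega|)\prod_{j\ge1}(1-\theta_j)>0$.

Under the weaker hypothesis allowed for $q>4$, the same argument proves (11) for products with just the two indices $0$ and $j$. A union bound then gives (12) with $\beta:=(1-|\Omega|)(1-\sum_j\theta_j)>0$.

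In either case, choose $L$ with $C\sum_{j>L}\theta_j<\beta/2$. Note also that $\Pr(\xi\in\Omega_0)\le q^{-N}/|Z|$. By (10) and (12), for some large $N$ there is a set $A$ of positive measure such that
$$T^NA\subseteq\Omega,\qquad A\cap\Omega_0=\emptyset,\qquad T^jA\cap P_j=\emptyset\quad(0\le j<N).\tag{13}$$
For $i\ne j$, the matrix $T^i-T^j$ is nonzero, so $(T^i-T^j)x\notin\mathbb Z^d$ for almost every $x$. Intersecting $A$ with a small ball about a density point with this property for all $i\ne j$, we may also assume that
$$\text{the sets }T^jA+z,\quad0\le j\le2N,\ z\in\mathbb Z^d,\quad\text{are pairwise disjoint.}\tag{14}$$

*Step 4: the exchange.* For $1\le j<N$, let
$$Y_j:=\{\eta\in\Omega:T^l\eta\in T^jA+\mathbb Z^d\text{ for some }l\ge0\}.$$
Define
$$E:=\bigcup_{j=0}^{N-1}T^jA,\qquad Y:=\bigcup_{j=1}^{N-1}Y_j,\qquad\Omega':=(\Omega\setminus Y)\cup E.$$

If $\eta\in\Omega$ and $l\ge a_j$, then $T^l\eta\in P_j$. By (13), only the exponents $l<a_j$ can therefore occur in the definition of $Y_j$. Since $\Omega$ is a packing, $|\Omega\cap(T^jA+\mathbb Z^d)|\le q^{-j}|A|$. Hence
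$$|Y_j|\le q^{-j}|A|\sum_{l=0}^{a_j-1}q^l.\tag{15}$$

The set $\Omega\setminus Y$ is invariant by the definition of $Y$. It contains $T^NA$, for otherwise $T^{N+l}A$ would meet $T^jA+\mathbb Z^d$ with $l<a_j\le j<N$, contrary to (14). Thus $\Omega'$ is invariant.

By (14), $E$ is a packing. The set $\Omega$ misses $A+\mathbb Z^d$ by (13), and $\Omega\setminus Y$ misses $T^jA+\mathbb Z^d$ for $1\le j<N$. Thus $\Omega'$ is a packing, and $E$ is disjoint from $\Omega\setminus Y$.

We have $|E|=|A|\sum_{j=0}^{N-1}q^{-j}$. The terms with $j\ge1$ in this sum cancel the terms with $l=0$ in (15). By (8),
$$|\Omega'|-|\Omega|=|E|-|Y|\ge|A|/2.\tag{16}$$

Finally, $w=1$ on $A$. For $1\le j<N$, the invariant set $T^{a_j}\Omega_0$ lies in $P_j$, so it misses both $T^jA$ and $Y_j$. Hence $w\le q^{a_j}$ on these two sets, and (15) gives
$$\Delta(\Omega,\Omega')\le|A|\Big(1+\sum_{j\ge1}\big(q^{a_j-j}+a_jq^{2a_j-j}\big)\Big)\le M|A|.$$
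So $\Omega'\in\mathcal M$, and (9) yields $|\Omega'|-|\Omega|\le|A|/4$. This contradicts (16). ■

We remark that for an expansive matrix, (a) and (b) are automatic, and (c) says only that the sum of the lattices $D^j\mathbb Z^d$ is direct. Kolountzakis (1997) used independence of dual lattices to construct a common tile for finitely many lattices of equal volume, and Step 3 uses independence in a similar spirit. Here infinitely many lattices are involved, and their tiles $B^j\Omega$ must be nested dilates of one set.

## 6. Typical Matrices and Examples

We now compare the hypotheses of the preceding sections. Measure and category give opposite answers.

**Theorem 9** *(i) Lebesgue almost every $D$ with $\det D>1$ satisfies (a), (b) and (c). It therefore admits a complete refinable cardinal kernel, and also a complete refinable sampling kernel having every smoothness $s<s(D)$.*

*(ii) Let $d\ge2$. The open set $\{D:\det D>1,\ r>1\}$ contains a dense $G_\delta$ set of matrices that admit no refinable sampling kernel. For these matrices, no nonzero $\phi\in L^2(\mathbb R^d)$ satisfies the inclusion $V\subseteq V_1$ of Proposition 3.*

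**Proof** (i) Fix $D_0$ with determinant $q>1$ and no algebraic eigenvalue. The latter condition excludes only a null set. We show that $D:=g^{-1}D_0g$ satisfies (a)–(c) for almost every $g$.

Let $\mathcal C$ be a compact set of invertible matrices, and let $z\in\mathbb Z^d$ be nonzero. The image of Lebesgue measure on $\mathcal C$ under $g\mapsto gz$ has density at most $C|z|^{-d}$. It is supported where $C^{-1}|z|\le|x|\le C|z|$. The sum of these densities over $z$ is bounded. Consequently, for each measurable $E$, the $g\in\mathcal C$ for which $g\mathbb Z^d\setminus\{0\}$ meets $E$ form a set of measure at most $C'|E|$.

Apply this to $E_j:=D_0^{-j}U_{R_j}$ with $R_j:=q^{j/(2d)}$. Since $\sum_j|E_j|<\infty$, almost every $g$ satisfies $m(D_0^jg)\ge R_j$ for all large $j$. Thus $m(D^j)$ grows exponentially. The same argument with $D_0^T$ and $(g^T)^{-1}$ applies to $m(B^j)$. This proves (a) and (b).

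Choose a nonzero $u\in\mathbb C^d$ with $u^TD_0=\theta u^T$ and $|\theta|>1$. Then
$$u^Tg\,D^N\sum_jD^jz_j=\theta^N\,u^Tg\sum_j\theta^jz_j.$$
As $\theta$ is transcendental, $\sum_j\theta^jz_j\ne0$ unless all $z_j$ vanish. The right side is then nonzero for almost every $g$, and its modulus tends to infinity with $N$. There are countably many choices of the $z_j$, so (c) holds for almost every $g$.

By Fubini's theorem, there is a $g$ such that $g^{-1}D_0g$ satisfies (a)–(c) for almost every $D_0$. Conjugation by $g$ preserves null sets and determinants, which proves (i).

(ii) For each $n$, the condition that $m(B^j)<1/n$ for some $j\ge0$ is open. It is also dense in the given set. Indeed, $r>1$ provides a nonzero real vector $v$ with $B^jv\to0$, and an arbitrarily small conjugation moves $v$ onto a rational line. For each pair of nonzero integer vectors $z,z'$, the condition $Bz\ne z'$ is likewise open and dense. Intersect these countably many sets, and apply Theorem 2 and Proposition 3. ■

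In the plane, the transition can be located. Let $\omega(\alpha)$ denote the irrationality exponent of an irrational number $\alpha$. We regard a vertical line as having rational slope.

**Corollary 10** *Let $d=2$, and let $D$ have eigenvalues $a$ and $1/b$, where $a>b>1$. Put $\kappa:=\log a/\log b$, and let $\alpha$ be the slope of the eigenline of $B$ for $1/b$.*

*(i) If $\alpha$ is irrational and $\omega(\alpha)<1+\kappa$, then a complete $D$-refinable sampling kernel of smoothness $s$ exists if and only if $s<\kappa-1$.*

*(ii) If $\alpha$ is rational or $\omega(\alpha)>1+\kappa$, there is no $D$-refinable sampling kernel.*

**Proof** Let $h(z)$ be the distance from $z$ to the eigenline. Uniformly in $j\ge0$ and $z$,
$$|B^jz|\asymp a^jh(z)+b^{-j}|z|.$$
In case (i), choose $t$ with $\omega(\alpha)-1<t<\kappa$. Then $h(z)\ge c|z|^{-t}$ for all nonzero integer $z$. Hence
$$|B^jz|^{1+t}\ge c'a^jh(z)\,(b^{-j}|z|)^t\ge c''b^{(\kappa-t)j}.$$
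Theorems 4 and 6 apply, with $s(D)=\kappa-1$.

In case (ii), there are integer vectors $z$ with $|z|\to\infty$ and $h(z)|z|^\kappa\to0$. Given $\varepsilon>0$, choose $j$ with $\varepsilon/b<b^{-j}|z|\le\varepsilon$. Then $a^jh(z)\le(b/\varepsilon)^\kappa h(z)|z|^\kappa\to0$. So $\inf_jm(B^j)=0$, and Theorem 2 applies. ■

Ionascu and Wang (2006) showed that these matrices have a wavelet set whenever $\alpha$ is irrational. A Liouville slope therefore gives a matrix with a wavelet set but no refinable sampling kernel.

We close with two concrete matrices. The first is
$$D=\begin{bmatrix}3&1\\1&1\end{bmatrix},$$
whose characteristic polynomial $t^2-4t+2$ is irreducible. By Theorems 4 and 7, it admits a complete refinable cardinal kernel of smoothness $s$ exactly when
$$s<\frac{\log2}{\log(1+1/\sqrt2)}\approx1.296.$$
In particular, none of its refinable sampling kernels is twice continuously differentiable.

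The second is $\tau$ times the rotation through $\pi/4$, where $\tau\in(1,1.005)$ is transcendental. It is expansive, and it satisfies (c) because the rotation has algebraic entries. Theorem 8 therefore gives it a scaling set.

No such set is convex. A convex lattice tile in the plane is a polygon with at most six sides. If its farthest point from the origin has distance $\rho$, its area is at most $\frac{3\sqrt3}2\rho^2$. Invariance would force it to contain a regular octagon of circumradius $\tau^{-7}\rho$, whose area $2\sqrt2\,\tau^{-14}\rho^2$ is larger.
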